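# A short convergence proof for two inertial shrinking projection algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Xu and Li introduced two inertial shrinking projection algorithms for the hierarchical fixed point problem of two nonexpansive mappings in a real Hilbert space. They proved strong convergence when the mappings have a common fixed point, the inertial parameters are bounded, and the averaging parameters stay in suitable subintervals of $(0,1)$. We give short, self-contained proofs of both theorems under the same hypotheses. Each proof uses one inequality twice: first to show that the algorithm is well defined, and then, in the limit, to show that both mappings fix the limit point. No weak convergence, demiclosedness or separate estimate of the fixed point residuals is needed.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$, and we write $\operatorname{Fix}(T)=\{x\in C:Tx=x\}$. For nonexpansive $S,T:C\to C$, the hierarchical fixed point problem is to

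$$\text{find } x^*\in\operatorname{Fix}(T)\ \text{ with }\ \langle x^*-Sx^*,\,x^*-x\rangle\le0,\quad\forall x\in\operatorname{Fix}(T).\tag{1.1}$$

Its solution set is denoted by $\Psi$. Moudafi [7] studied the weak convergence of the Mann-type iteration

$$x_{n+1}=(1-\nu_n)x_n+\nu_n\big(\lambda_nSx_n+(1-\lambda_n)Tx_n\big)\tag{1.2}$$

for this problem. Strong convergence of Mann iterations can be forced by the shrinking projection method of Takahashi, Takeuchi and Kubota [8], which projects the starting point onto a decreasing sequence of closed convex sets. Inertial Mann iterations were studied by Maingé [5], and inertial hybrid versions of (1.2) by Dong, Kazmi, Ali and Li [3].

In 2020, Tan, Xu and Li [9] combined (1.2) with inertia and shrinking projections. They also gave a second algorithm, related to the method without extrapolation step of Malitsky and Semenov [6]. Assuming that $\Omega=\Psi\cap\operatorname{Fix}(S)$ is nonempty and that the parameters satisfy (3.1) or (4.1) below, they proved strong convergence to the point of $\Omega$ nearest to $x_0$. Their argument has four parts: a chain of residual estimates, the demiclosedness principle, a Minty-type argument for (1.1), and a criterion that turns information on weak cluster points into strong convergence.

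A shorter strategy is known for shrinking projection methods: obtain the strong limit first, and identify it afterwards. Kimura and Takahashi [4] did this with Tsukada's theorem [10] on the convergence of projections. Zhou, Tan and Li [12] and Uba [11] did it for inertial schemes by a Cauchy sequence argument. The closest result we know is [11, Theorem 3.2]. It yields the first theorem of [9] for $C=H$ and $x_{-1}=x_0$, once the mappings $\lambda_nS+(1-\lambda_n)T$ are shown to satisfy the NST-condition. This condition says that a bounded sequence whose residuals for these averages tend to zero also has vanishing residuals for $S$ and for $T$. It is a hypothesis in [11], so the residual estimates still have to be supplied.

In this paper we adopt the strategy of [4, 11, 12] and remove the residual estimates as well. The idea is to measure the distances of $Sw_n$ and $Tw_n$ from the Mann average $y_n$, where $w_n$ is the inertial point. The classical variance identity then gives, for $z\in\Omega$ and a constant $\varepsilon>0$,

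$$\|y_n-z\|^2+\varepsilon\|Sw_n-y_n\|^2+\varepsilon\|Tw_n-y_n\|^2\le\|w_n-z\|^2.$$

This shows that no point of $\Omega$ is ever cut off. Moreover, $w_n$ and $y_n$ have a common limit $p$, and in the limit the same inequality says that $Sp=Tp=p$. The second algorithm is treated in the same way.

The algorithms and Theorems 3.1 and 4.1 are due to [9], and the two lemmas of Section 2 are classical. Our contribution is the shorter argument.

## 2. Preliminaries

We write $P_Kx$ for the nearest point to $x$ in a set $K\subset H$, whenever this point exists and is unique. If $K$ is nonempty, closed and convex, then $P_K$ is defined on all of $H$ and is nonexpansive [1]. This is the only result that we use without proof.

A common fixed point $x^*$ of $S$ and $T$ solves (1.1), because $x^*-Sx^*=0$. Since also $\Psi\subset\operatorname{Fix}(T)$, we have

$$\Omega=\Psi\cap\operatorname{Fix}(S)=\operatorname{Fix}(S)\cap\operatorname{Fix}(T).\tag{2.1}$$

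The statements in [9] leave two points implicit.

- An inertial step may leave $C$. In that case $S$ and $T$ stand for nonexpansive extensions to $H$. Any extensions will do, and $S\circ P_C$ and $T\circ P_C$ are always available. Fixed point sets are still taken in $C$.
- The initial set is $C_0=C$, as in [8]. The choice $C_0=H$ is covered by applying the theorems on $H$ to $S\circ P_C$ and $T\circ P_C$, which have the same fixed points as $S$ and $T$.

**Lemma 2.1** (variance identity). *Let $y=\sum_i a_iv_i$ be a finite convex combination of points of $H$. Then*

$$\|y-z\|^2+\sum_i a_i\|v_i-y\|^2=\sum_i a_i\|v_i-z\|^2,\quad\forall z\in H.$$

*Proof.* Expand the right side using $v_i-z=(v_i-y)+(y-z)$. The cross terms cancel because $\sum_i a_i(v_i-y)=0$. □

The next lemma is an elementary special case of Tsukada's theorem [10].

**Lemma 2.2.** *Let $C_0\supset C_1\supset\cdots$ be closed convex subsets of $H$ with nonempty intersection $D$. Then $P_{C_n}x\to P_Dx$ strongly for every $x\in H$.*

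*Proof.* Put $u_n=P_{C_n}x$ and $r_n=\|u_n-x\|$. The sequence $\{r_n\}$ is nondecreasing and bounded by $\|P_Dx-x\|$, so it converges. For $m\ge n$, the midpoint of $u_n$ and $u_m$ lies in $C_n$, and Lemma 2.1 gives

$$r_n^2+\tfrac14\|u_m-u_n\|^2\le\tfrac12(r_n^2+r_m^2).$$

Hence $\{u_n\}$ is a Cauchy sequence. Its limit lies in every $C_n$ and is no farther from $x$ than $P_Dx$, so it equals $P_Dx$. □

## 3. The inertial shrinking projection algorithm

**Theorem 3.1** ([9, Theorem 3.1]). *Suppose that $C\subset H$ is nonempty, closed and convex, that $S,T:C\to C$ are nonexpansive, and that $\Omega\ne\emptyset$. Let the real parameters satisfy*

$$\sup_n|\delta_n|<\infty,\qquad 0<\nu\le\nu_n<1,\qquad 0<a\le\lambda_n\le b<1.\tag{3.1}$$

*With the conventions of Section 2, start from any $x_{-1},x_0\in C$ and put, for $n\ge0$,*

$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=(1-\nu_n)w_n+\nu_n\big(\lambda_nSw_n+(1-\lambda_n)Tw_n\big),\\
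C_{n+1}=\{u\in C_n:\|y_n-u\|^2\le\|w_n-u\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{3.2}$$

*Then the iteration is well defined and $x_n\to P_\Omega x_0$ strongly.*

*Proof.* **Step 1. The iteration is well defined.** The point $y_n$ is a convex combination of $w_n$, $Sw_n$ and $Tw_n$, in which the last two have weight at least $\varepsilon=\nu\min\{a,1-b\}>0$. If $z\in\Omega$, then by (2.1) and nonexpansiveness all three points lie within distance $\|w_n-z\|$ of $z$. So Lemma 2.1 gives

$$\|y_n-z\|^2+\varepsilon\|Sw_n-y_n\|^2+\varepsilon\|Tw_n-y_n\|^2\le\|w_n-z\|^2.\tag{3.3}$$

In particular, $z$ satisfies the inequality defining $C_{n+1}$. That inequality is affine in $u$, since $\|u\|^2$ cancels. By induction, every $C_n$ is closed and convex and contains $\Omega$, so every $x_n$ is defined.

**Step 2. The three sequences have a common limit.** By Lemma 2.2, $x_n\to p:=P_Dx_0$, where $D=\bigcap_nC_n\supset\Omega$. As $\{\delta_n\}$ is bounded, $w_n\to p$. As $p\in C_{n+1}$, we have $\|y_n-p\|\le\|w_n-p\|$, so $y_n\to p$.

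**Step 3. The limit is $P_\Omega x_0$.** Fix $z\in\Omega$ and let $n\to\infty$ in (3.3). By continuity of $S$ and $T$,

$$\|p-z\|^2+\varepsilon\|Sp-p\|^2+\varepsilon\|Tp-p\|^2\le\|p-z\|^2.\tag{3.4}$$

Thus $Sp=Tp=p$. Since $p\in C$, (2.1) gives $p\in\Omega$. Being the unique nearest point to $x_0$ in the larger set $D$, it is also the unique nearest point in $\Omega$. □

**Remark 3.2.** (i) The counterpart of (3.3) in [9] controls $\|Sw_n-Tw_n\|$. From there one proves, in turn, that $\|w_n-y_n\|$, $\|Sw_n-Tw_n\|$, $\|Tw_n-w_n\|$ and $\|Sw_n-w_n\|$ tend to zero. The single limit (3.4) replaces this chain. The proof also does not need to know that $\Omega$ is closed or convex.

(ii) Step 3 rests on the same strict convexity as Bruck's observation [2] that a convex combination, with positive weights, of nonexpansive mappings having a common fixed point fixes only their common fixed points. Here no separate lemma and no convergent subsequence of the weights is needed, because (3.3) is already available from Step 1.

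(iii) The proof gives more than is stated. Let $\delta_n\in\mathbb R$ and $\nu_n,\lambda_n\in[0,1]$, and suppose that (3.1) holds only along a subsequence. Then (3.3) holds for all $n$ with $0$ in place of $\varepsilon$, which suffices for Step 1 and for $x_n\to p$. The rest of the proof runs along the subsequence. Hence the whole sequence $\{x_n\}$ still converges to $P_\Omega x_0$.

## 4. The algorithm without extrapolating step

**Theorem 4.1** ([9, Theorem 4.1]). *Let $C$, $S$, $T$ and $\Omega\neq\emptyset$ be as in Theorem 3.1, and let the real parameters satisfy*

$$\sup_n|\delta_n|<\infty,\qquad 0<\nu_n\le\nu<1,\qquad\liminf_{n\to\infty}\nu_n>0,\qquad 0<a\le\lambda_n\le b<1.\tag{4.1}$$

*With the conventions of Section 2, start from any $x_{-1},x_0,y_0\in C$ and put, for $n\ge0$,*

$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_{n+1}=(1-\nu_n)w_n+\nu_n\big(\lambda_nSy_n+(1-\lambda_n)Ty_n\big),\\
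C_{n+1}=\{u\in C_n:\|y_{n+1}-u\|^2\le(1-\nu_n)\|w_n-u\|^2+\nu_n\|y_n-u\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{4.2}$$

*Then the iteration is well defined, and both $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_\Omega x_0$.*

*Proof.* **Step 1. The iteration is well defined.** By (4.1), $\varepsilon=(\inf_n\nu_n)\min\{a,1-b\}$ is positive. For $z\in\Omega$, Lemma 2.1 and nonexpansiveness give

$$\begin{aligned}
\|y_{n+1}-z\|^2&+\varepsilon\|Sy_n-y_{n+1}\|^2+\varepsilon\|Ty_n-y_{n+1}\|^2\\
&\le(1-\nu_n)\|w_n-z\|^2+\nu_n\|y_n-z\|^2.
\end{aligned}\tag{4.3}$$

So $z$ satisfies the inequality defining $C_{n+1}$, which is again affine in $u$. By induction, every $C_n$ is closed and convex and contains $\Omega$.

**Step 2. The three sequences have a common limit.** By Lemma 2.2, $x_n\to p:=P_Dx_0$, where $D=\bigcap_nC_n\supset\Omega$. As $\{\delta_n\}$ is bounded, $w_n\to p$. As $p\in C_{n+1}$,

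$$\|y_{n+1}-p\|^2\le(1-\nu_n)\|w_n-p\|^2+\nu_n\|y_n-p\|^2.\tag{4.4}$$

By induction, $\|y_n-p\|\le\max\{\|y_0-p\|,\sup_k\|w_k-p\|\}$, so $L=\limsup_n\|y_n-p\|^2$ is finite. Taking upper limits in (4.4) gives $L\le\nu L$. Hence $L=0$, that is, $y_n\to p$.

**Step 3. The limit is $P_\Omega x_0$.** Fix $z\in\Omega$. The right side of (4.3) is a convex combination of two quantities that tend to $\|p-z\|^2$. Letting $n\to\infty$ in (4.3) therefore gives (3.4), so $p\in\Omega$. Since $\Omega\subset D$ and $p=P_Dx_0$, we conclude that $p=P_\Omega x_0$. □

**Remark 4.2.** In [9] the bound on $\nu$ is written as $\nu<1/(1+\sigma)$ with $\sigma\in(0,1)$. Such a $\sigma$ exists exactly when $\nu<1$, so (4.1) is the same hypothesis. The proof in [9] compares $y_n$ with the moving point $x_n$, and for this it uses $\sigma$, the summability of $\|x_{n+1}-x_n\|^2$, and a lemma on perturbed recursions. Comparing $y_n$ with $p$ avoids all three, since (4.4) is just the definition of $C_{n+1}$.
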